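\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\title{The Price of Partial Stability in Memoryless Extremum Seeking for a Point Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Partial extremum seeking, as posed by Grushkovskaya and Zuyev, asks for a memoryless feedback that steers some state variables to the minimizer of an unknown cost and leaves the others free. We determine how large the free variables must become for a force-actuated point mass with a position-dependent cost, friction coefficient $\gamma\ge0$, and an unknown force of size at most $D>0$.
Suppose that the position error is eventually at most $\rho(t)$, uniformly over these forces and over a ball of initial states. Then the worst-case velocity cannot be of smaller order than
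$$
\frac{1}{\rho(t)}\Big(e^{-\gamma t}+D\int_0^te^{-\gamma(t-\tau)}\rho(\tau)\,d\tau\Big),
$$
even if the position itself is measured. We construct a feedback that measures only the cost and attains this order for every nonincreasing $\rho\in C^2$ with bounded $\dot\rho/\rho$ and $\ddot\rho/\rho$. It serves all $C^3$ costs that satisfy given growth and derivative bounds and whose unknown minimum value lies in a given interval.
In particular, the position can converge at an exponential rate $\lambda>0$ with bounded velocity if and only if $\lambda<\gamma$. The control forces are unbounded in time, and we show that convergence in this uniform sense requires it.
\end{abstract}

\section{Introduction}

An extremum seeking controller has to minimize a cost $J$ of which it sees only the current value. Lie bracket approximations~\cite{Durr13,Sch14,GZE18} provide such controllers in the memoryless form $u=u(t,J)$. Grushkovskaya and Zuyev~\cite{GZ19} observed that the cost often involves only a part $y$ of the state $x=(y,z)$. They asked for a feedback $u(t,J)$ that stabilizes $y$ and imposes nothing on $z$~\cite[Problem~1]{GZ19}. Their theorems give practical stability when the inputs act directly on $\dot J$. They leave exact convergence, decay rates, and applications to synchronization for later work.

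It is natural to ask how much can be gained by leaving $z$ free, and what then happens to $z$. We answer this for the simplest plant beyond the reach of~\cite{GZ19}: a point mass driven by forces, with the position as $y$ and the velocity as $z$. Here the cost does not change along the control vector fields, so the Lie bracket system of~\cite{GZ19} is just the uncontrolled plant.

Extremum seeking for mechanical systems has been studied with dynamic controllers. Michalowsky and Ebenbauer~\cite{ME14} treated integrator chains. Suttner~\cite{Sut21} combined Bullo's averaging theory~\cite{Bullo02} with a high-pass filter and proved practical stability for strictly dissipative systems. His sufficient conditions exclude external forces~\cite[Remark~4]{Sut21}. Suttner and Krsti\'c~\cite{SK23} obtained practical stability without dissipation, and a related vibrational design is given in~\cite{EE25}. Yilmaz, Diagne and Krsti\'c~\cite{YDK24,YDK24b} used growing gains to obtain exact convergence for static maps and stable plants, and exact tracking for time-varying maps. We know of no earlier memoryless law that gives exact convergence for a mass under a persistent unknown force, and of no earlier sharp bound on the free variables.

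We prove three results.
\begin{itemize}
\item For a prescribed accuracy $\rho(t)$, every memoryless position feedback obeys an explicit lower bound on the worst-case velocity (Theorem~\ref{thm_low}). Moreover, without friction, no periodic feedback solves the problem of~\cite{GZ19} (Corollary~\ref{cor_bdd}).
\item That problem is nevertheless solvable for bounded initial velocities and the costs of Assumption~\ref{ass}, with or without friction (Theorem~\ref{thm_unif}).
\item For the same costs and for regular $\rho$, a feedback $u(t,J)$ attains the lower bound up to a constant factor (Theorem~\ref{thm_opt}). When the disturbance term dominates, the factor is asymptotically $O(\sqrt n)$ in dimension $n$, however ill-conditioned the cost is. This is the main result.
\end{itemize}

Several ingredients are classical. Liouville's formula is a known obstruction in vibrational control~\cite{Meer80} and in cooling by time-dependent potentials~\cite{KP92}. A stiffening spring is known to trade position for velocity~\cite[\S49]{LL}. Lemma~\ref{lem_av} is a version of the averaging result in~\cite{Bullo02,Sut21}. The cost was placed in the phase of a sinusoid in~\cite{Sch14}, and time-dependent rescaling is used in~\cite{YDK24}. Our construction differs in that it does not reproduce the force $-\nabla J$. It sends a wave across the level sets of $J$, and Kapitza's effect~\cite[\S30]{LL} turns this wave into a potential close to a multiple of $\|\nabla J\|^2$.

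Section~1.1 fixes the setting. Section~2.1 contains the lower bounds, and Sections~2.2 and~2.3 contain the constructions. Section~3 treats target tracking and the synchronization of pendulums. The longer proofs are in the appendices.

\subsection{Notations and definitions}
We study the system
\begin{equation}\label{sys}
\dot y=z,\qquad \dot z=-\beta z+u+d(t),\qquad y,z,u\in\mathbb R^n,\quad t\ge0,
\end{equation}
with a cost $J(y)$. Norms are Euclidean norms or the induced operator norms. A variable used as a subscript denotes a partial derivative or gradient. The designer knows numbers $0\le\gamma\le\bar\gamma$, $D\ge0$, $R>0$, and $L\ge1$. The triple $(J,\beta,d)$ is unknown, and we call it \emph{admissible} if it satisfies the following assumption.

\begin{assumption}\label{ass}
\begin{itemize}
\item[A1)] The constant $\beta$ lies in $[\gamma,\bar\gamma]$, and $d$ is measurable with $\|d(t)\|\le D$.
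\item[A2)] $J\in C^3(\mathbb R^n)$, $\|\nabla^2J\|\le L$, and $\|\nabla^3J\|\le L$.
\item[A3)] There is a point $y^*$ with $|J(y^*)|\le L$ such that, for all $y$,
$$
J(y)-J(y^*)\ge\frac{\|y-y^*\|^2}{2L},\qquad \|\nabla J(y)\|\ge\frac{\|y-y^*\|}{L}.
$$
\end{itemize}
\end{assumption}
The cost need not be convex. Initial states are taken from
$$
\mathcal B_R=\{(y,z):\|y-y^*\|\le R,\ \|z\|\le R\}.
$$

A \emph{position feedback} is a map $u(t,y)$ such that $u$ and $u_y$ are continuous. An \emph{extremum seeking feedback} is a map $u(t,s)$, $s\in\mathbb R$, such that $u$ and $u_s$ are continuous. It is applied with $s=J(y)$, so for each cost it yields a position feedback. A feedback is \emph{bounded in time} if it is bounded on $[0,\infty)\times\mathcal C$ for every compact set $\mathcal C$. Every periodic feedback is bounded in time.

\begin{definition}\label{def_att}
Let $\rho,Z:[0,\infty)\to(0,\infty)$ be continuous. For given $J$ and $\beta$, a feedback \emph{attains $(\rho,Z)$ from time $T$} if, for every $d$ as in A1), every solution with $x(0)\in\mathcal B_R$ exists on $[0,\infty)$ and satisfies
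$$
\|y(t)-y^*\|\le\rho(t),\qquad\|z(t)\|\le Z(t)\qquad\text{for all }t\ge T.
$$
\end{definition}

The next notion is that of~\cite[Definition~1]{GZ19}, restricted to bounded initial velocities. The restriction is needed because a sufficiently fast mass leaves any given ball before a continuous feedback can stop it.

\begin{definition}\label{def_st}
A family of feedbacks $u^\varepsilon$ makes the set $\{y=y^*\}$ \emph{practically uniformly $y$-asymptotically stable} if it has both properties below. Each implication is required for all $t_0\ge0$, all $\|z(t_0)\|\le R$, and all $\varepsilon\in(0,\bar\varepsilon)$.
\begin{itemize}
\item Stability: for each $\bar\rho>0$ there are $\delta,\bar\varepsilon>0$ such that $\|y(t_0)-y^*\|<\delta$ implies $\|y(t)-y^*\|<\bar\rho$ for $t\ge t_0$.
\item Attractivity: there is a $\delta>0$ such that, for each $\bar\rho>0$, there are $t_1,\bar\varepsilon>0$ for which $\|y(t_0)-y^*\|<\delta$ implies $\|y(t)-y^*\|<\bar\rho$ for $t\ge t_0+t_1$.
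\end{itemize}
\end{definition}

\section{Main results}
\subsection{Lower bounds for the free variables}

\begin{problem}\label{prob}
Given an accuracy profile $\rho$, find the smallest order of $Z$ for which a single extremum seeking feedback attains $(\rho,Z)$ for all admissible $J$ and $\beta$.
\end{problem}
The answer will be expressed through the functions
\begin{equation}\label{Zrho}
M(t)=R^2+D\int_0^te^{\gamma\tau}\rho(\tau)\,d\tau,\qquad Z_\rho(t)=\frac{e^{-\gamma t}M(t)}{\rho(t)}.
\end{equation}
The lower bound holds even for a designer who knows $y^*$ and measures $y$.

\begin{theorem}\label{thm_low}
Let $\beta=\gamma$ and $D\ge0$. If a position feedback attains $(\rho,Z)$ from time $T$, then
\begin{equation}\label{low}
\rho(t)Z(t)\ge R^2\exp\Big(-\gamma t+D\int_T^t\frac{d\tau}{Z(\tau)}\Big),\qquad t\ge T.
\end{equation}
Consequently,
\begin{itemize}
\item[a)] if $M(\infty)<\infty$, then $Z(t)\ge R^2Z_\rho(t)/M(\infty)$ for all $t\ge T$;
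\item[b)] if $M(\infty)=\infty$, then $\limsup_{t\to\infty}Z(t)/Z_\rho(t)\ge1$.
\end{itemize}
\end{theorem}
{\bf Proof.}
We let the disturbance act as negative friction. Put $d=0$ for $t<T$ and $d=Dz/\max\{Z(t),\|z\|\}$ for $t\ge T$. A solution of the resulting system that starts in $\mathcal B_R$ also solves~\eqref{sys} with some signal $d(t)$ satisfying A1). Hence it is global and has $\|z(t)\|\le Z(t)$ for $t\ge T$. Along all these solutions we therefore have $d=Dz/Z(t)$ for $t\ge T$.

With this linear expression for $d$, the closed-loop vector field has divergence $-n\gamma$ for $t<T$ and $n(D/Z-\gamma)$ for $t\ge T$, because $u$ does not depend on $z$. Its flow maps $\mathcal B_R$ into a product of balls of radii $\rho(t)$ and $Z(t)$. Comparing volumes by Liouville's formula and taking $n$-th roots gives~\eqref{low}.

Since $Z/Z_\rho=e^{\gamma t}\rho Z/M$, assertion a) follows. To prove b), suppose that $Z\le cZ_\rho$ on $[T',\infty)$ for some $c\in(0,1)$ and $T'\ge T$. As $D/Z_\rho=\dot M/M$, inequality~\eqref{low} yields
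$$
cM(t)\ge R^2\big(M(t)/M(T')\big)^{1/c},\qquad t\ge T'.
$$
This is impossible when $M(t)\to\infty$. $\square$

The controllers of~\cite{GZ19} are periodic. The next statement shows that no other choice of periodic dithers or gain functions can extend them to the frictionless mass.

\begin{corollary}\label{cor_bdd}
\begin{itemize}
\item[a)] Let $\beta=0$ and $d=0$. No family of position feedbacks, each bounded in time, has the attractivity property of Definition~\ref{def_st}.
\item[b)] Let $\beta=\gamma\ge0$ and $D>0$. No position feedback that is bounded in time attains a pair $(\rho,Z)$ with $\rho(t)\to0$.
\end{itemize}
\end{corollary}
{\bf Proof.}
Suppose that $\|y-y^*\|\le\bar\rho$ and $\|u+d\|\le U$ on $[t,\infty)$, where $U>0$. Integrate~\eqref{sys} over $[t,t+\tau]$ and use $\int_0^\tau e^{-\beta\tau'}d\tau'\ge\tau/(1+\beta\tau)$. This gives $\|z(t)\|\le(1+\beta\tau)(2\bar\rho/\tau+U\tau/2)$. For $\tau=2\sqrt{\bar\rho/U}$ we obtain
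\begin{equation}\label{landau}
\|z(t)\|\le\bar Z:=2\sqrt{\bar\rho U}+4\beta\bar\rho.
\end{equation}

a) Assume attractivity, and fix $\bar\rho<\delta$, the corresponding $t_1$, and one $\varepsilon<\bar\varepsilon$. Let $S=\{\bar\rho<\|y-y^*\|<\delta,\ \|z\|<R\}$. For $i=0,\dots,k-1$, let $S_i$ be the image of $S$ under the flow from time $it_1$ to time $kt_1$. These sets are disjoint, since a solution that starts in $S$ at time $it_1$ is outside $S$ from time $(i+1)t_1$ on. Each has the volume of $S$. By~\eqref{landau}, all of them lie in a bounded set that does not depend on $k$. This is a contradiction for large $k$.

b) Let $U$ bound $\|u\|+D$ for $\|y-y^*\|\le1$. By~\eqref{landau}, for every $\bar\rho\in(0,1]$ the feedback attains the constant pair $(\bar\rho,\bar Z)$ from some time. Then~\eqref{low} requires $\gamma\bar Z\ge D$, which fails for small $\bar\rho$. $\square$

\subsection{Partial stabilization with growing gains}
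We use the $1$-periodic dither $w=(w_1,\dots,w_n)^\top$ with
$$
w_i(\tau)=\cos\big(2\pi(2i-1)\tau\big)-\cos(4\pi i\tau).
$$
It satisfies $\int_0^1w\,d\tau=0$, $\int_0^1ww^\top d\tau=I$, $w(0)=w'(0)=0$, and $\|w\|\le2\sqrt n$. All our feedbacks have the form
\begin{equation}\label{cont}
u(t,s)=\omega_j\,\psi(t,s)\,w'(\omega_jt),\qquad t\in[j,j+1],\quad j=0,1,\dots,
\end{equation}
where $\omega_j\in\mathbb N$ and the scalar function $\psi$ is $C^2$ on each strip $[j,j+1]\times\mathbb R$. Since $w'(0)=0$, both $u$ and $u_s$ are continuous. The shifted velocity
\begin{equation}\label{shift}
p=z-\psi(t,J(y))\,w(\omega_jt)
\end{equation}
equals $z$ at integer times. The pair $(y,p)$ approximately follows a mass in the potential $\Phi(t,J(y))$, where $\Phi=\psi^2/2$:
\begin{equation}\label{pot}
\dot{\bar y}=\bar p,\qquad\dot{\bar p}=-\beta\bar p-\Phi_s(t,J(\bar y))\nabla J(\bar y)+d(t).
\end{equation}

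\begin{lemma}\label{lem_av}
Fix $j$, $\psi$, a radius $R'>0$, and a tolerance $\epsilon>0$. There is an $\omega_j\in\mathbb N$ with the following property, for all admissible $(J,\beta,d)$ and all $t'\in[j,j+1]$. If a solution of~\eqref{pot} satisfies $\|(\bar y-y^*,\bar p)\|\le R'$ on $[t',j+1]$, then the solution of~\eqref{sys},~\eqref{cont} with $(y,p)(t')=(\bar y,\bar p)(t')$ exists on this interval and satisfies $\|(y,p)-(\bar y,\bar p)\|\le\epsilon$ there.
\end{lemma}
The proof is in Appendix~A. A potential that grows exponentially in both $t$ and $s$ now solves the problem of~\cite{GZ19}.

\begin{theorem}\label{thm_unif}
For every $\varepsilon>0$ there is a feedback $u^\varepsilon$ of the form~\eqref{cont} such that, for all admissible $(J,\beta,d)$, all $t_0\ge0$, and all $x(t_0)\in\mathcal B_R$, the solution exists on $[t_0,\infty)$ and
$$
\begin{aligned}
J(y(t))&\le J(y(t_0))+\varepsilon&&\text{for }t\ge t_0,\\
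\|y(t)-y^*\|&\le\varepsilon e^{-(t-t_0)}&&\text{for }t\ge t_0+1.
\end{aligned}
$$
For $t_0=0$ we also have $\|z(1)\|\le R_1$, where $R_1$ does not depend on $J,\beta,d,x(0)$.
\end{theorem}
The proof is in Appendix~B. By A2) and A3), the first estimate gives
$$
\|y(t)-y^*\|^2\le L^2\|y(t_0)-y^*\|^2+2L\varepsilon.
$$
Thus the family $u^\varepsilon$ satisfies Definition~\ref{def_st}, also for $\beta=0$.

\subsection{A feedback that attains the lower bound}
Theorem~\ref{thm_unif} makes no attempt to keep $z$ small, and increasing potentials are poorly suited to that task. If $\Phi_s\ge k$ on the whole range $[-L,L]$ of possible minimum values, then $\psi^2\ge2kL$ on $[0,L]$. By~\eqref{shift}, the dither velocity is then unbounded as the stiffness $k$ grows. We use instead
\begin{equation}\label{wave}
\psi(t,s)=2a(t)\chi_j(t)\cos\frac{K_j(s+m(t))}{2},\qquad m(t)=\int_0^ta(\tau)\ell(\tau)\,d\tau,
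\end{equation}
for $t\in[j,j+1]$, $j\ge1$. Here $\ell$ is a small multiple of $\rho$, and $a$ is of the order of $Z_\rho$. The number $K_j$ is large, and the cutoff $\chi_j$ vanishes at $j$ and $j+1$.

\begin{theorem}\label{thm_opt}
There is an absolute constant $c_0$ with the following property. Let $D>0$, and let $\rho\in C^2[0,\infty)$ be positive and nonincreasing, with $\dot\rho/\rho$ and $\ddot\rho/\rho$ bounded. Then there are an extremum seeking feedback of the form~\eqref{cont} and a constant $C_0$ such that, for all admissible $(J,\beta,d)$ and all $x(0)\in\mathcal B_R$, the solution exists on $[0,\infty)$ and satisfies, for $t\ge1$,
\begin{equation}\label{up}
\begin{aligned}
\|y(t)-y^*\|&\le\rho(t),\\
\|z(t)\|&\le\frac{e^{-\gamma t}}{\rho(t)}\Big(C_0+c_0\sqrt n\,D\int_0^te^{\gamma\tau}\rho(\tau)\,d\tau\Big).
\end{aligned}
\end{equation}
The feedback and $C_0$ depend only on $n,\gamma,\bar\gamma,D,R,L$, and $\rho$.
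\end{theorem}

The proof is in Appendix~C, and its idea is as follows. Where $\chi_j=1$, the potential is $\Phi=a^2(1+\cos\theta)$ with $\theta=K_j(J+m)$. Its height is only $2a^2$, and the unknown value $J(y^*)$ merely shifts its phase. Averaging over $\theta$ leaves, to leading order, the potential $a^2\|\nabla J\|^2/(4\ell^2)$. This is a trap with width of order $\ell$ that holds velocities of order $a$. The choice of $a$ lets the product $a\ell$ evolve as friction and the disturbance dictate. The leading-order approximation is not accurate enough for the proof, since the mass may oscillate arbitrarily many times per unit of time. We therefore use the exact averaged Hamiltonian.

Theorems~\ref{thm_low} and~\ref{thm_opt} together solve Problem~\ref{prob}. Call a pair $(\rho,Z)$ \emph{attainable} if one extremum seeking feedback attains it, from a common time, for all admissible $J$ and $\beta$.

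\begin{corollary}\label{cor_main}
Let $D>0$, and let $\rho$ be as in Theorem~\ref{thm_opt}.
\begin{itemize}
\item[a)] The pair $(\rho,CZ_\rho)$ is attainable for some constant $C$. No pair $(\rho,Z)$ with $Z=o(Z_\rho)$ is attainable.
\item[b)] If $\int_0^\infty e^{\gamma t}\rho\,dt=\infty$, then the infimum of $\limsup_{t\to\infty}Z/Z_\rho$ over the attainable pairs $(\rho,Z)$ lies in $[1,c_0\sqrt n]$.
\item[c)] For $\lambda>0$, the profile $e^{-\lambda t}$ is attainable with a bounded $Z$ if and only if $\lambda<\gamma$.
\end{itemize}
\end{corollary}
{\bf Proof.}
Parts a) and b) follow by comparing~\eqref{up} with Theorem~\ref{thm_low}. For $\rho=e^{-\lambda t}$, the function $Z_\rho$ tends to $D/(\gamma-\lambda)$ if $\lambda<\gamma$ and to infinity otherwise. Hence a) implies c). $\square$

\begin{remark}
If $\int_0^\infty e^{\gamma t}\rho\,dt<\infty$, part a) also holds for $D=0$. Indeed, Theorem~\ref{thm_opt} applied with any positive $D$ gives $Z=O(e^{-\gamma t}/\rho)$. For the undisturbed double integrator and integrable $\rho$ as in Theorem~\ref{thm_opt}, the optimal velocity is thus of order $1/\rho$.
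\end{remark}

\begin{remark}
Theorem~\ref{thm_opt} concerns the initial time $t_0=0$. We do not claim that one feedback combines its velocity bound with the uniformity in $t_0$ of Theorem~\ref{thm_unif}. The numbers $K_j$ and $\omega_j$ are fixed in advance from the known data, but we do not estimate their growth. The cost is assumed to be measured exactly.
\end{remark}

\section{Examples}
The table lists $Z_\rho$ for several profiles with $D>0$. By Corollary~\ref{cor_main}, each entry gives the optimal order of the velocity.
\begin{center}
\begin{tabular}{lll}
\hline
friction & accuracy $\rho(t)$ & $Z_\rho(t)$ as $t\to\infty$\\
\hline
$\gamma>0$ & $e^{-\lambda t}$, $0\le\lambda<\gamma$ & tends to $D/(\gamma-\lambda)$\\
$\gamma>0$ & $e^{-\gamma t}$ & $\sim Dt$\\
$\gamma\ge0$ & $e^{-\lambda t}$, $\lambda>\gamma$ & of order $e^{(\lambda-\gamma)t}$\\
$\gamma=0$ & $(1+t)^{-k}$, $0\le k<1$ & $\sim Dt/(1-k)$\\
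$\gamma=0$ & $(1+t)^{-1}$ & $\sim Dt\ln t$\\
$\gamma=0$ & $(1+t)^{-k}$, $k>1$ & of order $t^k$\\
\hline
\end{tabular}
\end{center}
Both applications below are of the kind mentioned as motivation in~\cite{GZ19}.

\subsection{Tracking a moving target}
Let a vehicle obey $\ddot q=-\beta\dot q+u+d_0(t)$, with $\beta\in[\gamma,\bar\gamma]$ and $\gamma>0$. It measures only $J(q-q^*(t))$, where $J$ satisfies A2) and A3) with $y^*=0$. The target $q^*$ and the force $d_0$ are unknown, but bounds on $\dot q^*$, $\ddot q^*$, and $d_0$ are given. Then $y=q-q^*$ satisfies~\eqref{sys} with the bounded disturbance
$$
d=d_0-\beta\dot q^*-\ddot q^*.
$$
For any $\lambda\in(0,\gamma)$ and initial errors in $\mathcal B_R$, Theorem~\ref{thm_opt} gives
$$
\|q(t)-q^*(t)\|\le e^{-\lambda t}\quad(t\ge1),\qquad
\limsup_{t\to\infty}\|\dot q-\dot q^*\|\le\frac{c_0\sqrt n\,D}{\gamma-\lambda}.
$$
The vehicle thus converges to the target at bounded speed. By Theorem~\ref{thm_low}, if every signal with $\|d\|\le D$ can occur, then any uniform bound on the velocity error at this accuracy has upper limit at least $D/(\gamma-\lambda)$. The convergence is therefore necessarily partial.

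\subsection{Synchronization of frictionless pendulums}
Consider an uncontrolled leader and $n$ followers,
$$
\ddot q_0=-k_0\sin q_0,\qquad\ddot q_i=-k_i\sin q_i+u_i,\quad i=1,\dots,n,
$$
with angles $q_i\in\mathbb R$ and unknown coefficients $k_i\in(0,\bar k]$. Put $y_i=q_i-q_0$. The only measurement is $J=J^*+\|y\|^2$, with an unknown offset $J^*$ from a known bounded interval. Along every solution, $y$ satisfies~\eqref{sys} with $\beta=0$ and
$$
d_i=k_0\sin q_0-k_i\sin(q_0+y_i),\qquad\|d\|\le2\bar k\sqrt n.
$$
For any $\lambda>0$ and initial errors in $\mathcal B_R$, Theorem~\ref{thm_opt} gives $\|y(t)\|\le e^{-\lambda t}$ and $\|\dot y(t)\|\le Ce^{\lambda t}$ for $t\ge1$.

This order is optimal for the pendulums themselves. Once the motion of the leader is fixed, $u+d$ is a position feedback. Theorem~\ref{thm_low} with $D=0$ then shows that every memoryless law with this accuracy has $Z(t)\ge R^2e^{\lambda t}$.

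\section{Conclusions}
For a point mass, leaving the velocity free extends memoryless extremum seeking to frictionless plants and gives exact convergence under unknown bounded forces. For the costs and accuracy profiles considered, the price is a velocity of order $Z_\rho$. Measuring an unknown scalar cost instead of the position raises this price by at most a constant factor. We have not determined whether the factor $\sqrt n$ in~\eqref{up} is necessary, how slowly the control force may grow, or what happens when the mass matrix depends on the position.

\appendix
\section{Proof of Lemma~\ref{lem_av}}
In all appendices we translate $y$ so that $y^*=0$. This does not affect the feedback. By Assumption~\ref{ass}, $J$ and its derivatives up to order three are then bounded on bounded sets, uniformly over admissible costs.

Let $\xi=(y,p)$, and write~\eqref{pot} as $\dot{\bar\xi}=f(t,\bar\xi)+(0,d)$. Differentiating~\eqref{shift} gives $\dot\xi=f(t,\xi)+(0,d)+g(t,\xi,\omega_jt)$, where
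$$
g=\Big(\psi w,\ -(\beta\psi+\psi_t+\psi_s\nabla J\cdot p)\,w-\psi\psi_s(ww^\top-I)\nabla J\Big).
$$
The function $g$ has zero mean in its last argument. Hence $\hat g(t,\xi,\tau)=\int_0^\tau g(t,\xi,\tau')\,d\tau'$ is $C^1$ and periodic in $\tau$, and along a solution
$$
g=\frac1{\omega_j}\Big(\frac{d}{dt}\hat g(t,\xi(t),\omega_jt)-\hat g_t-\hat g_\xi\dot\xi\Big).
$$
While $\|\xi\|\le R'+1$, the quantities $\hat g,\hat g_t,\hat g_\xi,f_\xi$, and $\dot\xi$ are bounded independently of $\omega_j,J,\beta,d$. Thus $\|\int_{t'}^tg\,d\tau\|\le C/\omega_j$. The disturbance cancels in $\xi-\bar\xi$, so Gronwall's inequality gives $\|\xi-\bar\xi\|\le C'/\omega_j$. If $C'/\omega_j<\min\{1,\epsilon\}$, then $\|\xi\|$ cannot reach $R'+1$, and the lemma follows. $\square$

\section{Proof of Theorem~\ref{thm_unif}}
Put $\sigma=\ln(12n)/\varepsilon$ and
$$
\psi(t,s)=\sqrt2\,k(t)e^{\sigma s/2},\qquad k(t)=k_0e^{\nu t},\qquad k_0\ge\max\{1,Re^{\sigma L/2}\}.
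$$
We choose first $\nu$, then $k_0$, and then the $\omega_j$. Let
$$
W(y)=e^{\sigma J(y)}-e^{\sigma J(0)},\qquad q=p/k,\qquad V=\tfrac12\|q\|^2+W(y).
$$
Write $J_0=J(y(t_0))$, so that $-L\le J_0\le L+LR^2/2$. By~\eqref{shift}, we have $\|q(t_0)\|\le(1+2\sqrt{2n})e^{\sigma J_0/2}$. Therefore
\begin{equation}\label{V0}
V(t_0)\le10n\,e^{\sigma J_0}\le V_*:=10n\,e^{\sigma(L+LR^2/2)}.
\end{equation}
On the set $\{V\le2V_*\}$, the variables $y,q$ are bounded, and both $W$ and $\|\nabla W\|^2$ are comparable to $\|y\|^2$. Hence there is a $c=c(\sigma,n,L,R)\ge1$ such that, on this set,
$$
\|\nabla^2W\|\le c,\qquad W\le c\|\nabla W\|^2,\qquad\|y\|^2\le cW.
$$
Choose $\vartheta\ge2$ with $2cV_*e^{2-\vartheta}\le\varepsilon^2$, and put $\nu=2c^2\vartheta$.

With the bars omitted, system~\eqref{pot} reads
$$
\dot y=kq,\qquad\dot q=-(\nu+\beta)q-k\nabla W+d/k.
$$
Let $\tilde V=V+\frac{\nu}{2ck}\,q\cdot\nabla W$. On $\{V\le2V_*\}$ we have $\tilde V=V+O(1/k)$ and
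$$
\begin{aligned}
\dot{\tilde V}&=-(\nu+\beta)\|q\|^2+\frac\nu{2c}\big(q\cdot\nabla^2Wq-\|\nabla W\|^2\big)+O(1/k)\\
&\le-\vartheta\tilde V+O(1/k).
\end{aligned}
$$
The constants in $O(1/k)$ do not depend on $k_0,t,J,\beta,d$. So there is a constant $C$, also independent of these, such that for $j\le t'\le t\le j+1$
\begin{equation}\label{Vstep}
V(t)\le e^{-\vartheta(t-t')}V(t')+C/k(t'),
\end{equation}
as long as $V\le2V_*$. Increase $k_0$ until $2(C+1)e^\vartheta/k_0\le e^{-\sigma L}$.

If $V(t')\le1.1V_*$, then~\eqref{Vstep} keeps $V$ below $1.2V_*$, so~\eqref{Vstep} holds up to time $j+1$. By Lemma~\ref{lem_av}, we can choose $\omega_j$ so that every closed-loop solution with $V(t')\le1.1V_*$ satisfies~\eqref{Vstep} with $C+1$ in place of $C$.

Let $t_1<t_2<\dots$ be the integers greater than $t_0$. Since $t_i\ge i$ and $\nu-\vartheta\ge2$, for $t\in[t_i,t_{i+1}]$ we get
$$
e^{\vartheta t}V(t)\le e^{\vartheta t_i}V(t_i)+(C+1)e^{\vartheta}e^{-2i}/k_0,
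$$
provided that $V(t_i)\le1.1V_*$. The last terms sum to at most $e^{-\sigma L}\le e^{\sigma J_0}$. By~\eqref{V0} and induction, the proviso always holds, and
$$
V(t)\le11n\,e^{\sigma J_0}e^{-\vartheta(t-t_0)},\qquad t\ge t_0.
$$
Thus $e^{\sigma J(y(t))}\le12n\,e^{\sigma J_0}$, which is the first assertion. For $t\ge t_0+1$,
$$
\|y(t)\|^2\le2cV_*e^{-\vartheta(t-t_0)}\le\varepsilon^2e^{-2(t-t_0)}.
$$
Finally, for $t_0=0$ we have $\|z(1)\|=k(1)\|q(1)\|\le2k(1)\sqrt{V_*}=:R_1$. $\square$

\section{Proof of Theorem~\ref{thm_opt}}
\emph{Step 1: the averaged Hamiltonian.}
Let $\langle\cdot\rangle$ denote the mean over $\theta\in\mathbb R/2\pi\mathbb Z$. For $G,Q\in\mathbb R^n$ put
$$
\Gamma=(G,Q),\qquad h^0(\Gamma)=\tfrac14\|G\|^2+\tfrac12\|Q\|^2.
$$
Equation~\eqref{cell} below is a cell problem of the kind used to homogenize Hamilton--Jacobi equations~\cite{LPV}.

\begin{lemma}\label{lem_cell}
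There is an absolute constant $r\in(0,1/4]$ with the following property. On a neighborhood of $\{\|\Gamma\|\le r,\ 0\le\alpha\le1\}$ there are scalar functions $\phi(\theta,\Gamma,\alpha)$ and $h(\Gamma,\alpha)$ such that
\begin{equation}\label{cell}
\phi+\tfrac12\|Q+\phi G\|^2+\alpha\cos\theta=h,\qquad\langle\phi\rangle=0.
\end{equation}
Both depend smoothly on $(\Gamma,\alpha)$, with $\phi$ taking values in $C^1(\mathbb R/2\pi\mathbb Z)$. For $\|\Gamma\|\le r$ and $\alpha\in[0,1]$ we have $|\phi|\le2$ and $\|G\|\,\|\phi_Q\|\le1/2$. If $\alpha=0$, then $\phi=0$. If $\alpha=1$, then
\begin{equation}\label{h0}
\|\nabla_\Gamma(h-h^0)\|\le\|\Gamma\|/20,\qquad|h-h^0|\le\|\Gamma\|^2/40.
\end{equation}
\end{lemma}
{\bf Proof.}
Put $e_1=G\cdot Q$ and $e_2=\|G\|^2$. Then~\eqref{cell} is equivalent to
$$
\phi=-\alpha\cos\theta-e_1\phi-\tfrac12e_2\big(\phi^2-\langle\phi^2\rangle\big),\qquad h=\tfrac12\|Q\|^2+\tfrac12e_2\langle\phi^2\rangle,
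$$
with $\langle\phi\rangle=0$. Consider the closed ball of radius $2$ in the space of zero-mean $C^1$ functions, with the norm $\max\{\sup|\phi|,\sup|\phi_\theta|\}$. For $|\alpha|<3/2$ and small $|e_1|,|e_2|$, the right-hand side of the first equation is a uniform contraction of this ball into its interior. It is polynomial in all its arguments, so its unique fixed point is smooth in $(e_1,e_2,\alpha)$. The fixed point is $0$ for $\alpha=0$ and $-\alpha\cos\theta$ for $e_1=e_2=0$. None of this involves $n$.

We have $\phi_Q=\phi_{e_1}G$. For $\alpha=1$, the difference $h-h^0=\frac12e_2(\langle\phi^2\rangle-\frac12)$ is a smooth function of $(e_1,e_2)$ that vanishes at the origin together with its gradient. Hence $\|\nabla_\Gamma(h-h^0)\|\le C\|\Gamma\|^3$ with an absolute $C$. All the stated bounds follow for small $r$. $\square$

\medskip\noindent
\emph{Step 2: the scales and the first time interval.}
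Define the absolute constants $\eta=r^2/80$ and $A=4/\eta$. With $\delta>0$ and $a_0\ge AD\rho(0)$ still to be chosen, put
$$
\ell=\delta\rho,\qquad a(t)=\frac{e^{-\gamma t}}{\rho(t)}\Big(a_0+AD\int_0^te^{\gamma\tau}\rho(\tau)\,d\tau\Big).
$$
The analysis also uses the functions
$$
\lambda=-\frac{\dot\rho}\rho\ge0,\qquad\Omega=\frac a\ell,\qquad\kappa=\beta-\gamma+\frac{AD}a,\qquad b=\frac{\lambda+\kappa/2}\Omega.
$$
They satisfy
$$
\dot a=(\lambda-\gamma)a+AD,\qquad\beta+\dot a/a=\lambda+\kappa,\qquad\kappa\ge AD/a.
$$
From $a(0)\ge AD$ and $\dot a\ge AD-\gamma a$ we get $AD/a\le1+\gamma$. Thus $\lambda,\dot\lambda,\kappa,\dot\kappa$, and $\dot\Omega/\Omega$ are bounded in terms of $\rho$ and $\bar\gamma$ alone. It follows that $|b|+|\dot b|\le C_1\ell/a$, where $C_1$ does not depend on $\delta$, $a_0$, or $\beta$.

Choose $\delta\le1/L$ so small that $L^3\ell(0)\le\eta$ and $LC_1\ell(0)\le D/(1+\gamma)$. Since $\ell$ is nonincreasing, for all $t$ we have
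\begin{equation}\label{small}
L^3\ell\le\eta\le\tfrac1{100},\qquad L|b|\le\tfrac1A\le\tfrac1{100},\qquad L|\dot b|\le D/a.
\end{equation}
On $[0,1]$ we use the feedback of Theorem~\ref{thm_unif} with $\varepsilon=\ell(1)\sqrt{\eta/2}/L$. We then choose $a_0$ so large that $R_1\le a(1)\sqrt{\eta/2}$. This ensures that
\begin{equation}\label{init}
\|\nabla J(y(1))/\ell(1)\|^2+\|z(1)/a(1)\|^2\le\eta.
\end{equation}
On $[j,j+1]$, $j\ge1$, we use~\eqref{cont} and~\eqref{wave}, where $\chi_j:[j,j+1]\to[0,1]$ is smooth and vanishes at both endpoints.

\medskip\noindent
\emph{Step 3: removal of the large force.}
Steps 3--5 concern system~\eqref{pot} on $[j,j+1]$. Put $\alpha=\chi_j^2$, $H=\nabla^2J(\bar y)$, and
$$
Y=\frac{\bar y}\ell,\qquad v=\frac{\bar p}a,\qquad G=G(t,Y)=\frac{\nabla J(\ell Y)}\ell,\qquad\theta=K_j\big(J(\bar y)+m\big).
$$
Since $\Phi=a^2\alpha(1+\cos\theta)$, the system becomes
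\begin{equation}\label{scaled}
\begin{aligned}
\dot Y&=\lambda Y+\Omega v,&\qquad\dot v&=-(\lambda+\kappa)v+K_ja\ell\,\alpha\sin\theta\;G+d/a,\\
\dot G&=\lambda G+\Omega Hv,&\dot\theta&=K_ja\ell\,N,\qquad N:=1+G\cdot v.
\end{aligned}
\end{equation}
We replace $v$ by the variable $Q$ defined through
$$
v=Q+\phi(\theta,G,Q,\alpha)\,G.
$$
As $\|G\|\,\|\phi_Q\|\le1/2$, this is a $C^1$ change of variables in the region $\|\Gamma\|\le r$. All computations below take place in this region. At $t=j$ and $t=j+1$ we have $\alpha=0$, and hence $Q=v$.

Differentiating~\eqref{cell} with respect to $\theta$, $Q$, and $G$ gives
\begin{equation}\label{ident}
N\phi_\theta=\alpha\sin\theta,\qquad v=h_Q-N\phi_Q,\qquad\phi v=h_G-N\phi_G.
\end{equation}
The second identity implies
\begin{equation}\label{Nbar}
N(1+G\cdot\phi_Q)=1+G\cdot h_Q=:\bar N.
\end{equation}
Thus $\bar N$ does not depend on $\theta$. Also $N\ge1-3r^2\ge1/2$, so $\bar N\ge1/4$.

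Now differentiate $v=Q+\phi G$ in time. By the first identity in~\eqref{ident}, the term $\phi_\theta\dot\theta\,G$ cancels the term of $\dot v$ that contains $K_j$. The other two identities then give
\begin{equation}\label{GQ}
\begin{aligned}
\dot G&=\lambda G+\Omega Hh_Q-\Omega NH\phi_Q,\\
\dot Q&=-(\lambda+\kappa)Q-\Omega Hh_G+\Omega NH\phi_G+d/a-\xi G,
\end{aligned}
\end{equation}
where $\xi=(2\lambda+\kappa)\phi+\phi_\alpha\dot\alpha+\phi_G\cdot\dot G+\phi_Q\cdot\dot Q$. Insert~\eqref{GQ} into this expression for $\xi$. The terms $-\Omega N\phi_G\cdot H\phi_Q$ and $\Omega N\phi_Q\cdot H\phi_G$ cancel because $H$ is symmetric. What remains is
$$
(1+G\cdot\phi_Q)\,\xi=\zeta+\phi_Q\cdot d/a,
$$
where
$$
\zeta=(2\lambda+\kappa)\phi+\phi_\alpha\dot\alpha+\phi_G\cdot(\lambda G+\Omega Hh_Q)-\phi_Q\cdot\big((\lambda+\kappa)Q+\Omega Hh_G\big).
$$
Using~\eqref{Nbar}, we obtain for $X=(Y,Q)$ the exact equation
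\begin{equation}\label{normal}
\dot X=F(t,X,\alpha)+(0,\tilde d/a)+N\,P(t,X,\theta),
\end{equation}
in which
$$
\begin{aligned}
F&=\big(\lambda Y+\Omega h_Q,\ -(\lambda+\kappa)Q-\Omega Hh_G\big),\\
P&=\big(-\Omega\phi_Q,\ \Omega H\phi_G-\zeta G/\bar N\big),\qquad
\tilde d=d-\frac{(\phi_Q\cdot d)\,G}{1+G\cdot\phi_Q}.
\end{aligned}
$$
We need three properties of~\eqref{normal}. First, $\|\tilde d\|\le2D$. Second, $\langle P\rangle=0$ for fixed $(t,X)$, because $P$ is linear in $\phi,\phi_\alpha,\phi_G,\phi_Q$ with coefficients independent of $\theta$. Third, since $\|Y\|\le L\|G\|$ by A3), the right-hand side is bounded on $[j,j+1]$ independently of $K_j,J,\beta,d$.

\medskip\noindent
\emph{Step 4: a Lyapunov function.}
In this step $h$ is evaluated at $\alpha=1$. Put
$$
E(t,X)=h\big(G(t,Y),Q,1\big)+b(t)\,Y\cdot Q.
$$
Since $G_Y=H$, we have $E_Y=Hh_G+bQ$ and $E_Q=h_Q+bY$. The choice of $b$ gives
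\begin{equation}\label{ham}
F(t,X,1)=\Omega\,(E_Q,-E_Y)-\tfrac\kappa2X.
\end{equation}
The first term on the right may be very large, but it is orthogonal to $E_X$.

By A2), A3), and~\eqref{small},
$$
\|G-HY\|\le\tfrac12L\ell\|Y\|^2\le L^3\ell\|\Gamma\|^2\le\frac{\|\Gamma\|}{100},\qquad\|bY\|\le\frac{\|\Gamma\|}{100}.
$$
By~\eqref{h0}, we have $\|\nabla_\Gamma h\|\le1.05\|\Gamma\|$ and $|E-h^0|\le0.035\|\Gamma\|^2$. Moreover,
$$
X\cdot E_X=\Gamma\cdot\nabla_\Gamma h+h_G\cdot(HY-G)+2b\,Y\cdot Q\ge2h^0-0.09\|\Gamma\|^2.
$$
Since $\frac14\|\Gamma\|^2\le h^0\le\frac12\|\Gamma\|^2$ and $\|\Gamma\|\le\frac14$, it follows that
\begin{equation}\label{Ebounds}
\tfrac15\|\Gamma\|^2\le E\le\|\Gamma\|^2,\qquad X\cdot E_X\ge E,\qquad\|E_Q\|\le\tfrac12.
\end{equation}
Finally, $G_t=\lambda(G-HY)$ and $\lambda\ell=|\dot\ell|$, so
$$
|E_t|\le|h_G\cdot G_t|+|\dot b\,Y\cdot Q|\le L^3|\dot\ell|+D/a.
$$
Combining this with~\eqref{ham}, \eqref{Ebounds}, $\kappa\ge AD/a$, and $A\eta=4$, we arrive at
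\begin{equation}\label{Edot}
E_t+E_X\cdot F(t,X,1)+E_Q\cdot\frac{\tilde d}a\le\frac{AD}{2a}(\eta-E)+L^3|\dot\ell|.
\end{equation}

\medskip\noindent
\emph{Step 5: the choice of $\chi_j$ and $K_j$.}
Along~\eqref{normal}, the derivative of $E$ is the left-hand side of~\eqref{Edot} plus two error terms.

The first error is $E_X\cdot(F(t,X,\alpha)-F(t,X,1))$. It vanishes where $\chi_j=1$, and on $[j,j+1]$ it is bounded independently of $\chi_j,K_j,J,\beta$. Fix $\chi_j$ equal to $1$ outside a set of such small measure that the absolute value of this error has integral at most $2^{-j-1}\eta$.

The second error is $N\,E_X\cdot P$. Define
$$
S(t,X,\theta)=\frac1{a\ell}\int_0^\theta E_X(t,X)\cdot P(t,X,\theta')\,d\theta'.
$$
This function is periodic in $\theta$ because $\langle P\rangle=0$. It is $C^1$ because $J\in C^3$ and $\rho\in C^2$. By A2), the quantities $S,S_t,S_X$ are bounded on $[j,j+1]$ independently of $K_j,J,\beta$. The equation for $\theta$ in~\eqref{scaled} gives
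$$
N\,E_X\cdot P=\frac{S_\theta\dot\theta}{K_j}=\frac1{K_j}\Big(\frac{dS}{dt}-S_t-S_X\cdot\dot X\Big).
$$
Since $\dot X$ is bounded independently of $K_j$, the integral of this error over any subinterval is $O(1/K_j)$, uniformly in $J,\beta,d$. Fix $K_j$ so that it is at most $2^{-j-1}\eta$ in absolute value.

We claim that, as long as $\|\Gamma\|\le r$,
\begin{equation}\label{Estep}
E(t)\le\max\{E(j),\eta\}+L^3\big(\ell(j)-\ell(t)\big)+2^{-j}\eta,\qquad t\in[j,j+1].
\end{equation}
This is clear if $E(t)\le\eta$. Otherwise, integrate $\dot E$ from the last time in $[j,t]$ at which $E\le\eta$, or from $j$ if there is no such time. On that interval the first term on the right of~\eqref{Edot} is nonpositive, and~\eqref{Estep} follows.

\medskip\noindent
\emph{Step 6: the choice of $\omega_j$ and induction.}
Put
$$
\eta_j=\eta+L^3\big(\ell(1)-\ell(j)\big)+2\eta\,(1-2^{1-j}),\qquad j\ge1.
$$
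By~\eqref{small}, $\eta\le\eta_j<4\eta$. At integer times, evaluate $\Gamma$ and $E$ on the closed-loop solution by setting $X=(y/\ell,z/a)$. We show by induction that the solution exists on $[0,j]$ and that
\begin{equation}\label{ind}
\|\Gamma(j)\|\le r,\qquad E(j)\le\eta_j.
\end{equation}
For $j=1$ this follows from~\eqref{init} and~\eqref{Ebounds}.

Assume~\eqref{ind}, and start~\eqref{pot} at time $j$ from $(y(j),z(j))$, with the same $d$. While $\|\Gamma\|\le r$, estimate~\eqref{Estep} gives
$$
E(t)\le\eta_{j+1}-2^{-j}\eta<4\eta.
$$
By~\eqref{Ebounds}, this implies $\|\Gamma\|^2<20\eta=r^2/4$. Hence the solution of~\eqref{pot} cannot reach the boundary of the region, and it exists up to time $j+1$. On this interval,
$$
\|\bar y\|\le L\ell\|G\|\le\rho/8,\qquad\|\bar p\|\le a\,(\|Q\|+2\|G\|)\le3a/8.
$$
These bounds are uniform in $J,\beta,d$, and $x(0)$, so Lemma~\ref{lem_av} applies. At time $j+1$ we have $Q=\bar p/a$ for~\eqref{pot} and $z=p$ for the closed loop. At that time $\Gamma$ and $E$ are Lipschitz functions of the state in the region considered, uniformly in $J$ and $\beta$. We may therefore choose the tolerance in Lemma~\ref{lem_av}, and with it $\omega_j$, so that the closed-loop solution satisfies
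$$
\|\Gamma(j+1)\|\le r,\qquad E(j+1)\le\eta_{j+1},
$$
as well as $\|y\|\le\rho$ and $\|p\|\le a$ on $[j,j+1]$. This completes the induction.

We have proved that $\|y(t)\|\le\rho(t)$ for all $t\ge1$. By~\eqref{shift} and~\eqref{wave},
$$
\|z\|\le\|p\|+|\psi|\,\|w\|\le a+4\sqrt n\,a\le5\sqrt n\,a.
$$
This is~\eqref{up} with $C_0=5\sqrt n\,a_0$ and $c_0=5A$. $\square$

\end{document}
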